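# Graph Selection by Penalized Credible Regions in High Dimensions without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kundu, Baladandayuthapani and Mallick (2013) select a graph by fitting a complete model under a mixture of inverse Wishart priors and then searching a credible region for a sparse point. They prove consistency for Gaussian data of fixed dimension. We remove both restrictions. The main obstacle is that, without normality, a sample partial correlation among $m$ variables can have a bias of order $m/n$. We show that weighting the observations according to their leverage removes this bias for all $m$ up to a constant multiple of $n$, and preserves conjugacy. With these weights and modified regions, the graph of any sub-Gaussian distribution whose nonzero partial correlations are at least $\kappa$ in magnitude is recovered in polynomial time from $O(p+\kappa^{-2}\log p)$ observations. This is minimax optimal. For graphs of maximum degree $s$, a combinatorial version needs $O(s\log(ep/s)+\kappa^{-2}\log p)$ observations, so $p$ may be exponentially large. Neither result restricts the eigenvalues of the covariance matrix.

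## 1. INTRODUCTION

Networks among genomic and other measurements are commonly summarized by the zeros of a precision matrix. Let $X_1,\dots,X_n$ be independent copies of a centered vector in $\mathbb R^p$, $p\ge2$, with covariance $\Sigma_0$ and precision $\Omega_0=(\omega_{jk})$. The edge set $E_0$ on $V=\{1,\dots,p\}$ consists of the pairs $j\ne k$ with $\omega_{jk}\neq0$. This is the partial correlation graph, and for Gaussian data it is the conditional independence graph. Write $\mathrm{ne}_{k0}$ for the neighborhood of $k$, $s$ for the maximum degree, and
$$\kappa=\min_{(j,k)\in E_0}|\omega_{jk}|/\sqrt{\omega_{jj}\omega_{kk}},$$
with $s=\kappa=1$ for the empty graph.

Kundu, Baladandayuthapani and Mallick (2013), henceforth KBM, avoid placing a prior on graphs. They fit the complete model and apply the penalized credible regions of Bondell and Reich (2012) at each node. Their Theorem 2 gives consistent neighborhood selection for Gaussian data and fixed $p$. The journal version (Kundu et al., 2019) lets the dimension of the Gaussian model grow.

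Other methods give explicit sample sizes for Gaussian data. When $p<n$, one can use simultaneous intervals for partial correlations (Drton and Perlman, 2004). For sparse graphs with bounded spectrum, the entrywise bounds of Ren et al. (2015) give recovery once $n\gtrsim(\kappa^{-2}+s\kappa^{-1})\log p$. Without spectral bounds, Misra et al. (2020) and Kelner et al. (2020) need $n\gtrsim s\kappa^{-2}\log p$. The latter point out the gap between this and the lower bound $\kappa^{-2}\log p$ of Wang et al. (2010).

Less is known without normality, because regression residuals are then only uncorrelated with the regressors. Janková and van de Geer (2017) treat sub-Gaussian data with bounded spectrum and $s=o(\sqrt n/\log p)$. For unrestricted graphs, root-$n$ theory for sample partial correlations reaches about $p=o(\sqrt n)$ (Kuchibhotla et al., 2020). One bias correction reaches about $o(n^{2/3})$ for regression coefficients (Chang et al., 2023). Expansions of growing order come within logarithmic factors of $n$ (Liu et al., 2017; Chang and Kuchibhotla, 2026). Several of these papers need only finitely many moments, which is weaker than our tail assumption.

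We change the fitting step by weighting each observation, with weights that solve a leverage equation. The closest idea we know is in randomized linear algebra. There the inversion bias studied by Dereziński et al. (2021) was corrected by Niu et al. (2025), using the leverage scores of the matrix from which rows are sampled. In our setting those scores are population quantities that depend on $\Omega_0$. Our weights use the sample alone.

The resulting approach has three advantages:

1. Entries of the precision matrix are estimated at the root-$n$ rate for $p$ up to a constant multiple of $n$, with no logarithmic loss.
2. Arbitrary graphs are recovered in polynomial time at the minimax sample size, up to a constant.
3. Sparse graphs are recovered with a sample size in which $s$ and $\kappa^{-2}$ enter additively, without normality or eigenvalue bounds.

Section 2 introduces the weighted posterior and bounds its error. Section 3 gives the selection rules, their consistency and lower bounds. Section 4 discusses limitations, and the proofs are in the Appendix.

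## 2. LEVERAGE-BALANCED POSTERIORS FOR PRECISION MATRICES

### 2.1. The weighted inverse Wishart model

Throughout this section $X_1,\dots,X_n$ lie in $\mathbb R^m$. They may be the full observations or their restrictions to a block of variables. We use the working model
$$X_i\sim N(0,\Sigma/w_i),\qquad \Sigma\mid D\sim\mathcal{IW}(b,D),\qquad D=\mathrm{diag}(d_1,\dots,d_m),\quad d_k\sim\mathcal G_k. \tag{1}$$
The model of KBM is the case $w_i\equiv1$. Put
$$M(w)=\sum_i w_iX_iX_i^T,\qquad H_{ij}(w)=X_i^TM(w)^{-1}X_j.$$
The weighted leverage of observation $i$ is $w_iH_{ii}(w)$. We require $w_i\{1-w_iH_{ii}(w)\}=1$, or equivalently
$$w_i=T_i(w):=1+w_i^2H_{ii}(w),\qquad i=1,\dots,n. \tag{2}$$

**Lemma 1:** Suppose $M(\mathbf 1)$ is invertible and $h=\max_iH_{ii}(\mathbf 1)\le1/16$. Then $T$ maps $[1,2]^n$ into $[1,1+4h]^n$, and its Jacobian on $[1,2]^n$ has absolute row sums at most $1/2$. Hence (2) has a unique solution in $[1,2]^n$.

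We use this solution, and set $w=\mathbf 1$ if the hypothesis fails. The weights are unchanged by invertible linear transformations of the data. Let
$$\tilde\Omega=nM(w)^{-1},\qquad S=M(\mathbf 1)/n,$$
with $\tilde\Omega=0$ if $M(w)$ is singular.

### 2.2. Connections to leave-one-out estimation

We replace normality by the following assumption.

**(A1)** The $X_i$ are i.i.d. with mean zero and positive definite covariance $\Sigma_0$. For a fixed $K$, all vectors $a$ and all $r\ge1$,
$$(E|a^TX_1|^r)^{1/r}\le K\sqrt r\,(a^T\Sigma_0a)^{1/2}.$$

Every nondegenerate centered Gaussian law satisfies (A1) with $K=1$. The assumption does not require independent components or linear conditional means. Below, $c$ and $C$ denote positive constants that depend only on $K$.

To see the purpose of (2), let $G_i$ be the inverse of $M(w)$ with its $i$th term removed. By the Sherman–Morrison formula, (2) gives $w_iM(w)^{-1}X_i=G_iX_i$, and therefore
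$$I=\sum_iG_iX_iX_i^T.$$
If $G_i$ were independent of $X_i$, taking expectations would show that $nG_i$ is unbiased for $\Omega_0$. It does depend on $X_i$, through the other weights. The next result shows that this dependence is weak enough.

**Theorem 1:** Assume (A1). Let $\tau\ge1$ and $\gamma=(m+\tau+\log n)/n\le c$. For any fixed $u,v\in\mathbb R^m$, with probability at least $1-Ce^{-\tau}$,
$$\left|u^T(\tilde\Omega-\Omega_0)v+u^T\Omega_0(S-\Sigma_0)\Omega_0v\right|\le C\sqrt{\frac{\gamma\tau}{n}}\,(u^T\Omega_0u)^{1/2}(v^T\Omega_0v)^{1/2}.$$

**Remark 1:** The second term on the left is a centered i.i.d. average. The normalized entries of $\tilde\Omega$ therefore have error $O_P(n^{-1/2})$ for $m\le cn/2$. Whenever $m=o(n)$, they have the same linear expansion as in fixed dimension.

The weights cannot be replaced by a scalar correction for degrees of freedom, since such a correction leaves partial correlations unchanged.

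**Proposition 1:** Let $4n\kappa\le p\le n/4$ and $n\kappa^2\to\infty$. There is a law satisfying (A1) with $K=\sqrt2$, whose graph is a single edge of partial correlation $\kappa$, with the following property. With probability tending to one, a non-edge has a larger absolute sample partial correlation than the edge.

Thus for $\kappa\asymp\sqrt{\log p/n}$, unweighted thresholding can fail at $p\asymp\sqrt{n\log n}$, whatever the threshold.

### 2.3. Posterior computation

The iteration $w\leftarrow T(w)$ costs $O(nm^2)$ per step and halves the error in the maximum norm. So $O(\log n)$ steps give accuracy $1/n$. Given the weights, the update is conjugate:
$$\Sigma\mid D,\mathbf X\sim\mathcal{IW}\big(b+n,\ D+M(w)\big).$$
Let $\hat D$ be the posterior mean of $D$, and define
$$\hat\Sigma=\{M(w)+\hat D\}/n,\qquad \hat\Omega=\hat\Sigma^{-1}.$$
Up to a scalar, $\hat\Sigma$ is the posterior mean of $\Sigma$.

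## 3. MODEL SELECTION AND CONSISTENCY

### 3.1. Model selection

For a block $W\subseteq V$, a superscript $W$ marks quantities obtained by fitting (1)–(2) to the variables in $W$. Vectors indexed by $W$ are padded with zeros when needed. Let $\hat\omega^W_k$ be column $k$ of $\hat\Omega^W$. For a family $\mathcal W$ of blocks, put
$$\lambda_j^2=\max_{W\in\mathcal W,\ W\ni j}\hat\omega^W_{jj}.$$
As in KBM, the regions are indexed by a size parameter $C_n$. We write $t=\sqrt{C_n/n}$.

**Arbitrary graphs:** Take $\mathcal W=\{V\}$, and find a sparsest point of a joint credible rectangle:
$$\text{minimize }\|\theta\|_0\quad\text{subject to}\quad|\theta_j-\hat\omega^V_{jk}|\le t\lambda_j\lambda_k\ \text{ for all }j. \tag{3}$$
The estimate $\widehat{\mathrm{ne}}_{k,n}$ is its support with $k$ removed. This amounts to thresholding the partial correlations of $\hat\Omega^V$ at $t$.

**Sparse graphs:** Choose an integer $1\le q\le p$, and let $\mathcal W$ consist of all nonempty sets of size at most $2q+1$. For $N\subseteq W\in\mathcal W$, define
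$$\hat R(N,W)=\min\{v^T\hat\Sigma^Wv:\ v\in\mathbb R^W,\ |v_j|\ge\lambda_j\text{ for all }j\in W\setminus N\}.$$
This measures how far $W$ extends $N$, taking correlation into account. For $k\in N$, the local region is the sum of a rectangle and an ellipsoid:
$$\mathcal C_k(N,W)=\left\{\hat\omega_k^W+t\lambda_k(u+v):\ u,v\in\mathbb R^W,\ |u_j|\le\lambda_j\text{ for all }j,\ v^T\hat\Sigma^Wv\le\hat R(N,W)\right\}.$$
Write $N_\theta=\mathrm{supp}(\theta)\cup\{k\}$. We minimize $\|\theta\|_0$ over vectors with $|N_\theta|\le q+1$, subject to
$$\begin{aligned}&\theta\in\mathcal C_k(N_\theta,W)&&\text{for every }W\in\mathcal W\text{ containing }N_\theta,\\ &|\theta_j|\ge5t\lambda_j\lambda_k&&\text{for every }j\in N_\theta\setminus\{k\}.\end{aligned} \tag{4}$$
We set $\widehat{\mathrm{ne}}_{k,n}=N_\theta\setminus\{k\}$, or the empty set if no vector is feasible. The proof of Theorem 2 shows that all feasible vectors give the same neighborhood. Checking a candidate neighborhood against its supersets follows Misra et al. (2020). Here the tolerance depends on the superset through $\hat R$.

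**Edge set estimation:** The estimate $\hat E_n$ joins two nodes if each selects the other. The results also hold if one selection suffices.

### 3.2. Selection consistency

The dimension and the distribution may depend on $n$. In addition to (A1), we assume:

**(A2)** $\kappa\ge10\sqrt{C_n/n}$.

**(A3)** $\hat D^W\preceq\delta_n\Sigma_{0,WW}$ for all $W\in\mathcal W$, where $\delta_n=o_P(\sqrt{nC_n})$.

**Theorem 2:** There is a constant $A$, depending only on $K$, such that the following holds. Assume (A1)–(A3), $C_n\to\infty$ and $C_n\ge A\log p$. Then
$$P(\widehat{\mathrm{ne}}_{k,n}=\mathrm{ne}_{k0}\text{ for all }k=1,\dots,p)\to1$$
in each of these cases:

- **(a)** Rule (3) is used and $n\ge Ap$. The graph is arbitrary.
- **(b)** Rule (4) is used, $s\le q$, and $n\ge Aq\log(ep/q)$.

**Remark 2:** If $p$ and the distribution are fixed, (A3) holds for every fixed proper mixing distribution. If also $C_n/n\to0$, then (A2) holds eventually. Theorem 2 thus covers the fixed Gaussian models of KBM under their conditions on $C_n$.

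**Remark 3:** In any dimension, (A3) holds if the mixing distributions are supported on $(0,\bar d]$ with $\bar d\,\lambda_{\max}(\Omega_0)=o(\sqrt{nC_n})$. It holds for every $\Sigma_0$ under the data-based choice $d_j=1/(p\tilde\lambda_j^2)$, where $\tilde\lambda_j$ is $\lambda_j$ computed with $\hat D=0$.

**Corollary 1:** Assume (A1) and (A3). Let $p\to\infty$ and $C_n=A\log p$. Then $P(\hat E_n=E_0)\to1$ under rule (3) if
$$n\ge A\,(p+100\kappa^{-2}\log p).$$
The same holds under rule (4) if
$$n\ge A\,\{s\log(ep/s)+100\kappa^{-2}\log p\},$$
where $q$ is the largest integer in $[1,p]$ with $Aq\log(ep/q)\le n$.

This follows from Theorem 2 because $q\log(ep/q)$ increases on $[1,p]$. Neither rule uses $s$ or $\kappa$.

### 3.3. Lower bounds

**Theorem 3:** Let $p\ge3$, $1\le s\le p-1$ and $0<\kappa\le1/2$. Suppose an estimator recovers the graph with probability at least $3/4$ for every Gaussian law with degree at most $s$ and nonzero partial correlations at least $\kappa$ in magnitude. Then, for an absolute constant $c>0$,
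$$n\ge\max\{s,\ c\kappa^{-2}\log p\}.$$

The second bound is due to Wang et al. (2010). Taking $s=p-1$ shows that rule (3) is optimal up to a constant. Rule (4) is optimal up to a constant whenever $s\kappa^2=O(1)$ or $s\asymp p$. Wang et al. also give a lower bound of order $s\log(p/s)/\log(1+s)$, so the remaining gap is at most a factor of order $\log(1+s)$.

## 4. DISCUSSION

Fitting a conjugate model and selecting afterwards remains valid for non-Gaussian data in high dimensions, provided the observations are weighted and the ellipsoids of KBM are replaced by the regions above.

Several limitations remain. Rule (4) requires exhaustive search. The constant $A$ is not optimized, and choosing $C_n$ at the optimal order requires a bound on $K$. We have not verified (A3) for the inverse gamma hyperprior of KBM when $p$ grows. The results do not cover distributions with only finitely many moments.

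## APPENDIX

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\mu|_\Gamma=(\mu^T\Gamma\mu)^{1/2}$. Besides Bernstein's and Fano's inequalities, we use two standard facts.

**(F1)** Assume (A1) in $\mathbb R^m$ with $\Sigma_0=I$. If $\tau\ge1$ and $m+\tau\le n$, each of the bounds
$$|X_1|^2\le C(m+\tau),\qquad\|S-I\|\le C\sqrt{(m+\tau)/n}$$
holds with probability at least $1-e^{-\tau}$. These are the usual covering bounds (Vershynin, 2018, Section 4.4 and Theorem 4.6.1).

**(F2)** Suppose a random vector $Y$ satisfies $P(|\mu^TY|>\sqrt\tau\,|\mu|_\Gamma)\le Ce^{-\tau}$ for all $\mu$ and $\tau\ge1$. Let $g\sim N(0,\Gamma)$, and let $\mathcal T$ be a bounded symmetric set containing $0$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,
$$\sup_{\mu\in\mathcal T}|\mu^TY|\le C'\Big(E\sup_{\mu\in\mathcal T}\mu^Tg+\sqrt\tau\sup_{\mu\in\mathcal T}|\mu|_\Gamma\Big),$$
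where $C'$ depends only on $C$. This is generic chaining combined with the majorizing measure theorem (Talagrand, 2014, Theorems 2.2.27 and 2.4.1).

**Proof of Lemma 1:** On $[1,2]^n$ we have $M(w)\succeq M(\mathbf 1)$. Hence
$$\sum_jH_{ij}(w)^2=X_i^TM(w)^{-1}M(\mathbf 1)M(w)^{-1}X_i\le H_{ii}(w)\le h,$$
which gives the range of $T$. Also
$$\partial T_i/\partial w_j=2w_iH_{ii}1\{i=j\}-w_i^2H_{ij}^2,$$
so the absolute row sums are at most $8h\le1/2$. The contraction principle completes the proof. ∎

**Proof of Theorem 1:** The argument uses leave-one-out perturbation, as in El Karoui et al. (2013). By equivariance, assume $\Sigma_0=I$ and $|u|=|v|=1$. Put $y_i=X_i/\sqrt n$.

*Step 1: truncation.* Apply (F1) with $\tau+6\log n$ in place of $\tau$. For some $C_1\ge1$, outside an event of probability at most $n^{-4}e^{-\tau}$,
$$\max_i|y_i|^2\le C_1\gamma,\qquad\|S-I\|\le\eta:=C_1\sqrt\gamma.$$
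Replace $y_i$ by $0$ whenever $|y_i|^2>C_1\gamma$. It suffices to prove the result for the truncated sample, and all notation now refers to it. The $y_i$ are i.i.d., and
$$(E|a^Ty_i|^r)^{1/r}\le K|a|\sqrt{r/n},\qquad\|nEy_iy_i^T-I\|\le Cn^{-3}. \tag{5}$$
The second bound follows from Cauchy–Schwarz, since truncation has probability at most $n^{-6}$. The event $\mathcal B=\{\|S-I\|\le\eta\}$ satisfies $P(\mathcal B^c)\le n^{-4}e^{-\tau}$.

Take $c$ small. On $\{\|S-I\|\le3\eta\}$, Lemma 1 applies, the weights lie in $[1,1+C\gamma]$, and $Q=(\sum_iw_iy_iy_i^T)^{-1}$ satisfies $\|Q-I\|\le C\sqrt\gamma$. On this event define
$$F=u^T(Q+S-2I)v,$$
and set $F=0$ elsewhere. Then $|F|\le1$. We must show that $|F|\le C\sqrt{\gamma\tau/n}$ with probability at least $1-Ce^{-\tau}$.

*Step 2: deleting one observation.* Fix $i$ and write $y=y_i$. Primes mark quantities computed from the other observations, with the weights solved afresh. The index $j$ runs over those observations. The event $\mathcal B_i=\{\|S'-I\|\le2\eta\}$ does not involve $y$, and
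$$\mathcal B\subseteq\mathcal B_i\subseteq\{\|S-I\|\le3\eta\}.$$
Work on $\mathcal B_i$. In this proof, $\|\cdot\|_r$ is the $L_r$ norm over $y$ with the other observations held fixed. Define
$$G=\Big(\sum_{j}w_jy_jy_j^T\Big)^{-1},\qquad\delta_j=w_j-w_j',\qquad\Delta=\max_j|\delta_j|\le1,\qquad g_j=y_j^TQ'y.$$

Equation (2) for observation $i$ reads $w_i/(1+w_iy^TGy)=1$. The Sherman–Morrison formula therefore gives
$$Q=G-Gyy^TG,\qquad w_iQy=Gy. \tag{6}$$
Since $\|G\|,\|Q'\|\le2$ and $\|\sum_j\delta_jy_jy_j^T\|\le2\Delta$, the resolvent identity gives, in operator norm,
$$G=Q'-\sum_j\delta_jQ'y_jy_j^TQ'+O(\Delta^2),\qquad\|G-Q'\|\le C\Delta. \tag{7}$$

By (6), equation (2) for observation $j$ is
$$w_j=1+w_j^2\,y_j^TGy_j-w_j^2(y_j^TGy)^2.$$
Subtract $w_j'=1+w_j'^2\,y_j^TQ'y_j$. Use (7), together with $|y_j|^2\le C_1\gamma$ and $|y_j^TGy-g_j|\le C\gamma\Delta$. This yields
$$\delta=J\delta+\zeta,\qquad|\zeta_j|\le8g_j^2+C\gamma\Delta^2, \tag{8}$$
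where $J$ is the Jacobian at $w'$ of the map in (2) for the reduced sample. By Lemma 1, $(I-J)^{-1}$ has absolute row sums at most $2$. It does not depend on $y$.

As $\Delta\le1$ and $\gamma$ is small, (8) implies $\Delta\le32\max_jg_j^2$. By (5), $\|g_j\|_r\le C\sqrt{r\gamma/n}$. Bounding the maximum in $L_{r+\log n}$ gives
$$\|\Delta\|_r\le C(r+\log n)\gamma/n.$$
For $r\ge\log n$, use $\Delta^2\le\Delta$. For $r<\log n$, use $\|\Delta^2\|_r=\|\Delta\|_{2r}^2\le C\gamma^2(\log n)^2/n^2$. In both cases $\|\Delta^2\|_r\le Cr\gamma/n$. Taking $L_r$ norms in $\delta=(I-J)^{-1}\zeta$ now shows that, for all $r\ge1$,
$$\|\Delta^2\|_r+\max_j\|\delta_j\|_r\le Cr\gamma/n. \tag{9}$$

Let $\alpha_j=u^TQ'y_j$ and $\beta_j=v^TQ'y_j$. These do not depend on $y$, and $\sum_j(\alpha_j^2+\beta_j^2)\le C$. In particular, $\sum_j|\alpha_j|\le C\sqrt n$. From (7) and (9),
$$\|u^T(G-Q')v\|_r\le\sum_j|\alpha_j\beta_j|\,\|\delta_j\|_r+C\|\Delta^2\|_r\le Cr\gamma/n, \tag{10}$$
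$$\|u^T(G-Q')y\|_2\le\sum_j|\alpha_j|\,\|\delta_j\|_4\|g_j\|_4+C\sqrt\gamma\,\|\Delta^2\|_2\le C\gamma^{3/2}/n. \tag{11}$$

Next, $\|Q'-I\|\le C\sqrt\gamma$. With (5), (7) and (9), this gives
$$\|u^T(G-I)y\|_{2r}\le\|u^T(Q'-I)y\|_{2r}+C\sqrt\gamma\,\|\Delta\|_{2r}\le C\sqrt{r\gamma/n},$$
and the same holds with $v$ in place of $u$. By (6),
$$F-F'=u^T(G-Q')v-(u^TGy)(v^TGy)+(u^Ty)(v^Ty).$$
Hence (5), (10) and Cauchy–Schwarz give
$$\|F-F'\|_r\le Cr\sqrt\gamma/n\qquad\text{on }\mathcal B_i,\text{ for all }r\ge1. \tag{12}$$

*Step 3: the mean.* On $\mathcal B_i$ let $U_i=(u^TGy)(y^Tv)$, and set $U_i=0$ elsewhere. Then $|U_i|\le C$. On $\mathcal B$, (6) and the identity $I=\sum_iw_iQy_iy_i^T$ give $u^Tv=\sum_iU_i$. By exchangeability,
$$u^Tv=nEU_1+O(n^{-3}).$$
By (5) and (11), replacing $G$ with $Q'$ changes $nEU_1$ by at most $C\gamma^{3/2}/\sqrt n$. Since $Q'$ and $\mathcal B_1$ are independent of $y_1$, (5) then gives
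$$\left|E[u^T(Q'-I)v\,1_{\mathcal B_1}]\right|\le C(\gamma^{3/2}n^{-1/2}+n^{-3}).$$
Also $E[u^T(S'-I)v\,1_{\mathcal B_1}]=O(1/n)$, by (5) and the bounds $\|S'\|\le Cn$ and $P(\mathcal B_1^c)\le n^{-4}$. Combining these with (12) and $\gamma\ge1/n$, we obtain
$$|EF|\le C\sqrt{\gamma/n}.$$

*Step 4: concentration.* Let $\mathcal F_i=\sigma(y_1,\dots,y_i)$, and let $E_i$ integrate over $y_i$ alone. Then $F-EF=\sum_i(Z_i+\bar Z_i)$, where
$$Z_i=E[(F-E_iF)1_{\mathcal B_i}\mid\mathcal F_i],\qquad\bar Z_i=E[(F-E_iF)1_{\mathcal B_i^c}\mid\mathcal F_i].$$
Because $\mathcal B_i$ does not involve $y_i$, the $Z_i$ are martingale differences. By (12) and Jensen's inequality,
$$E(|Z_i|^r\mid\mathcal F_{i-1})\le(Cr\sqrt\gamma/n)^r\qquad\text{for all }r\ge1.$$
Since $\tau\le n$, Bernstein's inequality for martingales gives $|\sum_iZ_i|\le C\sqrt{\gamma\tau/n}$ with probability at least $1-2e^{-\tau}$.

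Finally, $E|\sum_i\bar Z_i|\le2n^{-3}e^{-\tau}$. By Markov's inequality, $|\sum_i\bar Z_i|\le1/n\le\sqrt{\gamma\tau/n}$ with probability at least $1-2e^{-\tau}$. Together with Step 3, this proves the theorem. ∎

**Proof of Proposition 1:** Let $\varsigma$ be a uniform random sign. Given $\varsigma$, take three independent centered Gaussian groups:

- $(x_1,x_2)$ has unit variances and correlation $\varsigma/2$.
- $(x_3,x_4)$ has unit variances and correlation $\kappa$.
- $(x_5,\dots,x_p)$ has covariance $(1+\varsigma)I$.

Then $\Sigma_0$ is the identity apart from the entries $(3,4)$ and $(4,3)$, which equal $\kappa$. Each conditional covariance is at most $2\Sigma_0$, so (A1) holds with $K=\sqrt2$.

Let $n_\pm=n/2+O_P(\sqrt n)$ count the rows of each sign. Regress the first four columns on the others, which vanish on the negative rows. Given the signs, and provided $n_+\ge p$, the residual cross-product matrix is a sum of two independent Wishart matrices. Their degrees of freedom are $n_+-(p-4)$ and $n_-$, and their scales are the two conditional covariances of $(x_1,\dots,x_4)$.

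Divide this matrix by $\nu=n-p+4$. The result is within $O_P(n^{-1/2})$ of a block diagonal correlation matrix with off-diagonal entries $-(p-4)/(2\nu)$ and $\kappa$. These entries are bounded away from $\pm1$, so the sample partial correlations satisfy
$$\hat\rho_{12}=-\frac{p-4}{2\nu}+O_P(n^{-1/2}),\qquad\hat\rho_{34}=\kappa+O_P(n^{-1/2}).$$
The claim follows because $(p-4)/(2\nu)\ge(2-o(1))\kappa$ and $\sqrt n\,\kappa\to\infty$. ∎

The proof of Theorem 2 needs a counting bound. It uses the relaxation method of Agmon (1954) as a compression scheme in the sense of Littlestone and Warmuth (1986).

**Lemma 2:** Suppose $\omega_{jj}=1$ for all $j$. For $N\subseteq W$, let
$$R(N,W)=\min\{v^T\Sigma_0v:\ \mathrm{supp}(v)\subseteq W,\ |v_j|\ge1\text{ for all }j\in W\setminus N\}.$$
For every $N$ and every integer $i\ge1$, at most $p^{12i}$ sets $W\supseteq N$ have $R(N,W)\le i$.

**Proof:** Let $v$ attain the minimum. Put $z=\Sigma_0^{1/2}v$ and $f_j=\Omega_0^{1/2}e_j$. Then $|z|^2\le i$, $|f_j|=1$ and $v_j=f_j^Tz$. Give each $j\notin N$ the label $\mathrm{sign}(v_j)\in\{-1,0,1\}$. These labels determine $W$.

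Start at $z_0=0$. At stage $l$, predict the label of $j$ to be $\mathrm{sign}(f_j^Tz_l)$ if $|f_j^Tz_l|\ge1/2$, and $0$ otherwise. If some prediction is wrong, record one such $j$ and its label. According to that label, obtain $z_{l+1}$ by projecting $z_l$ onto
$$\{x:f_j^Tx\le-1\},\qquad\{x:f_j^Tx=0\},\qquad\text{or}\qquad\{x:f_j^Tx\ge1\}.$$
This convex set contains $z$ and is at distance at least $1/2$ from $z_l$. Therefore
$$|z-z_{l+1}|^2\le|z-z_l|^2-1/4.$$
After at most $4i$ steps, all predictions are correct. The record determines the final iterate, and hence $W$. There are at most $(3p+1)^{4i}\le p^{12i}$ records. ∎

**Proof of Theorem 2:** The rules and assumptions are unchanged if the coordinates and the matrices $\hat D^W$ are rescaled together. We may therefore assume $\omega_{jj}=1$. Put $N_k=\mathrm{ne}_{k0}\cup\{k\}$ and $\Omega^W=(\Sigma_{0,WW})^{-1}$, and let $\omega_k$ be column $k$ of $\Omega_0$. Then
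$$\Omega^W_{jj}\le1,\qquad\Omega^We_k=\omega_k\quad\text{whenever }W\supseteq N_k. \tag{13}$$
The first statement holds because removing regressors cannot reduce a residual variance. The second holds because $\Sigma_0\omega_k=e_k$ and $\omega_k$ is supported on $W$.

*Step 1: uniform bounds.* Let $\ell=p$ in case (a), and $\ell=q\log(ep/q)$ in case (b). Each block has size at most $3\ell$, and $|\mathcal W|\le e^{3\ell}$. Let $\mathcal E$ be the event that, for all $W\in\mathcal W$,
$$0.9\,\Sigma_{0,WW}\preceq S^W\preceq1.1\,\Sigma_{0,WW},\qquad\max_iX_{iW}^T\Omega^WX_{iW}\le n/50.$$
For large $A$, (F1) gives $P(\mathcal E^c)\le(n+1)e^{3\ell-cn}\to0$. On $\mathcal E$, Lemma 1 applies with $h\le1/45$, so
$$0.9\,\Sigma_{0,WW}\preceq(\tilde\Omega^W)^{-1}\preceq1.2\,\Sigma_{0,WW}. \tag{14}$$

By (A2), $t\le1/10$. By (A3), $\delta_n/n\le t/32$ with probability tending to one. On the intersection of this event with $\mathcal E$, equations (13) and (14) and the resolvent identity give
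$$\tfrac12\Sigma_{0,WW}\preceq\hat\Sigma^W\preceq2\Sigma_{0,WW},\qquad\tfrac12\le\lambda_j^2\le2,\qquad\max_{j,k}|\hat\omega^W_{jk}-\tilde\omega^W_{jk}|\le t/8. \tag{15}$$
The lower bound on $\lambda_j$ uses a block containing $N_j$, which exists in both cases.

For $W\in\mathcal W$ containing $N_k$, let $\varepsilon_k^W=(\tilde\Omega^We_k-\omega_k)1_{\mathcal E}$. For large $A$ and $n$, every $\mu\in\mathbb R^W$ and every $\tau\ge1$,
$$P\left(|\mu^T\varepsilon_k^W|>C|\mu|_{\Omega^W}\sqrt{\tau/n}\right)\le Ce^{-\tau}. \tag{16}$$
For $\tau$ up to a small multiple of $n$, this follows from Theorem 1 and Bernstein's inequality for its linear term. For larger $\tau$, it follows by increasing $C$, since (14) gives $|\mu^T\varepsilon_k^W|\le|\mu|_{\Omega^W}$.

Set $L=24C_n/A$. Then $L\ge24\log p$, $L\to\infty$ and $\sqrt{L/n}=t\sqrt{24/A}$.

*Step 2: case (a).* Apply (16) with $\mu=e_j$ and $\tau=L$, and take a union bound over $j$ and $k$. With (15), for large $A$,
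$$\max_{j,k}|\hat\omega^V_{jk}-\omega_{jk}|\le t/4$$
with probability tending to one. The thresholds $t\lambda_j\lambda_k$ lie in $[t/2,2t]$, and every edge has $|\omega_{jk}|\ge10t$. So rule (3) selects exactly the edges.

*Step 3: in case (b), the truth is feasible.* Fix $k$ and $W\in\mathcal W$ containing $N_k$, and write $R=R(N_k,W)$. By (16), we may apply (F2) to a constant multiple of $\sqrt n\,\varepsilon_k^W$, with
$$\Gamma=\Omega^W,\qquad\tau=(R+1)L,\qquad\mathcal T=\{\mu:\|\mu\|_1+\sqrt R\,|\mu|_\Gamma\le1\}.$$
By (13), $|\mu|_\Gamma\le\|\mu\|_1$. Hence
$$\sup_{\mathcal T}|\mu|_\Gamma\le\frac1{1+\sqrt R},\qquad E\sup_{\mathcal T}\mu^Tg\le E\|g\|_\infty\le\sqrt{2\log(2p)}.$$
For large $A$, with probability at least $1-e^{-(R+1)L}$, it follows that
$$|\mu^T\varepsilon_k^W|\le\frac t8\left(\|\mu\|_1+\sqrt R\,|\mu|_{\Omega^W}\right)\quad\text{for all }\mu\in\mathbb R^W. \tag{17}$$
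Group the sets $W$ by $i=\lfloor R\rfloor+1$. By Lemma 2, the probability that (17) fails for some $k$ and $W$ is at most
$$p\sum_{i\ge1}p^{12i}e^{-iL}\le2pe^{-L/2}\to0.$$

Work on the event where $\mathcal E$, (15) and all the inequalities (17) hold. The expression in parentheses in (17) is the support function of the sum of the unit cube and the ellipsoid $\{v:v^T\Sigma_{0,WW}v\le R\}$. By convex separation,
$$\varepsilon_k^W=\tfrac t8(u^0+v^0),\qquad\|u^0\|_\infty\le1,\qquad(v^0)^T\Sigma_{0,WW}v^0\le R.$$
Using (15), we can therefore write $\omega_k=\hat\omega_k^W+t\lambda_k(u+v)$, where
$$|u_j|\le\frac1{4\lambda_k}\le\lambda_j,\qquad v=-\frac{v^0}{8\lambda_k},\qquad v^T\hat\Sigma^Wv\le\frac R{16}.$$
Equation (15) also gives $\hat R(N_k,W)\ge R/4$. So $\omega_k\in\mathcal C_k(N_k,W)$. Moreover $|N_k|\le q+1$, and every neighbor $j$ of $k$ has $|\omega_{jk}|\ge10t\ge5t\lambda_j\lambda_k$. Thus $\omega_k$ is feasible for (4).

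*Step 4: all feasible vectors give the same neighborhood.* Suppose $\theta$ and $\theta'$ are feasible, and that $N=N_\theta$ differs from $N'=N_{\theta'}$. The set $W=N\cup N'$ belongs to $\mathcal W$, and
$$R^*=\max\{\hat R(N,W),\hat R(N',W)\}>0.$$
Subtracting the two representations on $W$ gives
$$\theta-\theta'=t\lambda_k\{(u-u')+(v-v')\}.$$
Let $j$ belong to exactly one of $N$ and $N'$. Then $|\theta_j-\theta_j'|\ge5t\lambda_j\lambda_k$ and $|u_j-u_j'|\le2\lambda_j$, so $|v_j-v_j'|\ge3\lambda_j$.

Hence $(v-v')/3$ is admissible in the definitions of both $\hat R(N,W)$ and $\hat R(N',W)$. This gives $|v-v'|_{\hat\Sigma^W}\ge3\sqrt{R^*}$. The triangle inequality gives $|v-v'|_{\hat\Sigma^W}\le2\sqrt{R^*}$, a contradiction. Together with Step 3, this proves (b). ∎

**Proof of Remarks 2 and 3:** For a block of fixed dimension $m$, put $\nu=b+m-1$. The marginal likelihood of $D$ under (1) is proportional to
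$$f(D)=\det(D)^{\nu/2}\det\{I+M(w)^{-1}D\}^{-(\nu+n)/2}.$$
By (14), with probability tending to one, the eigenvalues of $M(w)/n$ lie in $[1/B,B]$ for a fixed $B$. For $n\ge\nu+2$, this implies
$$\prod_kd_k^{\nu/2}e^{-Bd_k}\le f(D)\le\prod_kd_k^{\nu/2}\left(1+\frac{d_k}{B(\nu+2)}\right)^{-(\nu+2)/2}.$$
So $d_kf(D)$ is bounded above, and the prior mean of $f$ is bounded away from zero, uniformly in $n$. Hence $\hat D=O_P(1)$, which proves Remark 2.

The first claim of Remark 3 follows from $\lambda_{\max}(\Omega^W)\le\lambda_{\max}(\Omega_0)$. For the second, (13) and (14) give $\tilde\lambda_j^2\ge\omega_{jj}/2$ on $\mathcal E$. There $\mathrm{tr}(\Omega^WD^W)\le2$, so $D^W\preceq2\Sigma_{0,WW}$ for every block. ∎

**Proof of Theorem 3:** Consider the $\binom p2$ covariances $I+\kappa(e_je_k^T+e_ke_j^T)$. Each corresponding Gaussian law has Kullback–Leibler divergence $-\frac12\log(1-\kappa^2)\le\kappa^2$ from $N(0,I)$. Fano's inequality gives
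$$n\kappa^2\ge\tfrac34\log\binom p2-\log2\ge c\log p.$$

Now suppose $1\le n\le s-1$. We use $s+1$ nodes and make all others independent. For a large number $a$, let
$$z\sim N(0,a^4I_{s-1}),\qquad(x_1,x_2)^T=\Gamma z+\epsilon,\qquad\epsilon\sim N(0,B^{-1}),\qquad B=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},$$
where $\epsilon$ is independent of $z$ and $\beta\in\{0,\kappa\}$. Give the entries of $\Gamma$ independent $N(1,a^{-2})$ priors. The precision matrix of $(x_1,x_2,z)$ is
$$\begin{pmatrix}B&-B\Gamma\\-\Gamma^TB&\Gamma^TB\Gamma+a^{-4}I\end{pmatrix}.$$
As $a\to\infty$, every absolute partial correlation among these nodes, except that of $(1,2)$, converges in prior probability to $\sqrt{(1+\beta)/2}$ or to $1$. Thus, with prior probability tending to one, the model belongs to the class. It contains the edge $(1,2)$ exactly when $\beta=\kappa$.

Write the $n\times(s-1)$ data matrix of $z$ as $a^2Z$. Since $n\le s-1$, the matrix $ZZ^T$ is almost surely invertible. Given $Z$, and after integrating out $\Gamma$, the first two data columns are Gaussian. Their mean does not depend on $\beta$, and their covariance is
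$$a^2I_2\otimes ZZ^T+B^{-1}\otimes I_n.$$
As $a\to\infty$, the total variation distance between the two conditional laws tends to zero. By dominated convergence, so does the distance between the two mixtures. No estimator can then decide on the edge $(1,2)$ with probability $3/4-o(1)$ under both. Hence $n\ge s$. ∎
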